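# Which Power for Muon$^p$? A Sharp Generalization Threshold in Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon$^p$ updates a weight matrix along $US^pV^\top$, where $USV^\top$ is the gradient. Experiments favor $p=0$ (Muon) for pretraining and $p>0$ for finetuning. We prove a threshold of this kind for full-batch, multi-output least squares with Gaussian label noise, a power-law input covariance $H$, and sufficiently many inputs and outputs.

Suppose the target is aligned with $H$ to order $\gamma$, meaning $\|H^{-\gamma}W_*\|\le1$. Then early-stopped Muon$^p$ attains the minimax risk, up to logarithms, exactly when $p\ge\gamma/(1+\gamma)$. Below this threshold it loses a power of the sample size. The loss persists under any step sizes and momentum, provided the total step length is too short to fit the noise in a constant fraction of all directions. At or above the threshold, every $p<1$ needs polynomially fewer steps than gradient descent with stable step sizes. At the threshold, one step suffices for isotropic targets.

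The threshold follows from a bias–variance formula, tight up to logarithms, for every nondecreasing map $\varphi$ of the singular values with $\varphi(x)/x$ nonincreasing. The formula shows that $x^{\gamma/(1+\gamma)}$ is the flattest such map that is minimax optimal. We do not assume that the gradient and $H$ share eigenvectors.

## 1 Introduction

Muon replaces the singular values of the gradient by ones [1]. Dong and Sawin [2] raise them to a power $p\in(0,1)$ instead, and show how to do so with matrix products alone. Their experiments reveal a reversal: Muon is better in pretraining, while intermediate powers are better in finetuning. They attribute this to the structure of finetuning updates, and leave open how to choose $p$ for a task.

How much of the spectrum can an optimizer discard before it generalizes worse? We answer this in the standard model for early stopping, regression under source and capacity conditions. An exponent $\gamma\ge0$ measures how strongly the required change of weights concentrates on the leading input directions. The answer is

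$$p_*=\frac{\gamma}{1+\gamma}.$$

An unaligned target has $\gamma=0$, and then Muon loses nothing. For every $\gamma>0$, Muon fits noise in weak directions before it has fit the signal in strong ones.

This is easy to guess if the gradient stays diagonal in the eigenbasis of $H$. It does not stay diagonal. The nonlinear update couples all directions, and a large gradient in one can stall progress in another. Most of our work goes into showing that this coupling costs only logarithmic factors in the best achievable risk.

**Contributions.** In the model of Section 2:

- We determine, up to logarithms, the best risk of every spectral optimizer in a family containing gradient descent, Muon, Muon$^p$, clipping and smoothed polar factors (Theorem 2.1). The lower bound allows arbitrary tuning within a stated bound on total step length.
- We characterize the minimax optimal members of this family. The power $p_*$ is the boundary case (Theorem 3.2).
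- We find the exact rate for every $p\in[0,1]$, and show that each $p\in[p_*,1)$ reaches the minimax rate polynomially faster than stable gradient descent (Theorem 3.3).
- We show that one step of Muon$^{p_*}$ attains the minimax rate on isotropic targets (Theorem 3.4).

## 2 The risk of a spectral optimizer

**The model:** We observe $Y=XW_*+\sigma\Xi$, where $X\in\mathbb R^{n\times d}$ is fixed, $W_*\in\mathbb R^{d\times m}$, and $\Xi$ has independent standard Gaussian entries. Training starts at $W=0$, so $W_*$ is the required change from the initial weights. Put $H=X^\top X/n$ and $\tau^2=\sigma^2m/n$. The gradient of $\frac1{2n}\|XW-Y\|_F^2$ is

$$G(W)=H(W-W_*)-E,\qquad E=\tau H^{1/2}Z/\sqrt m,$$

where $Z\in\mathbb R^{d\times m}$ is standard Gaussian. The risk is

$$\mathcal R(W)=\|H^{1/2}(W-W_*)\|_F^2 .$$

All our optimizers are rotation equivariant, so we take $H=\operatorname{diag}(h_1,\dots,h_d)$ with $1=h_1\ge h_2\ge\cdots$. We write $\|\cdot\|$ for the operator norm, and assume the following throughout.

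- **(A1) Power law.** $K_0^{-1}i^{-\alpha}\le h_i\le K_0i^{-\alpha}$ for some $\alpha>1$.
- **(A2) Alignment.** $W_*\in\mathcal W_\gamma=\{W:\|H^{-\gamma}W\|\le1\}$ for some $\gamma\ge0$.
- **(A3) Size.** $\tau\le\tau_0$, and $r=\min(d,m)\ge C_0\tau^{-2/\alpha}$.

All constants, including $\tau_0$, $C_0$ and those implicit in $\asymp$, depend only on $\alpha,\gamma,K_0$. Let $L=\log(1/\tau)$.

Let $k$ be the first index with $h_k^{1+2\gamma}\le\tau^2$. This is where the signal falls below the noise, and $k\asymp\tau^{-2/(\alpha(1+2\gamma))}$. We call a target in $\mathcal W_\gamma$ *full* if the first $2k$ rows of $H^{-\gamma}W_*$ have norm at least $1/4$. We call it *isotropic* if these rows are orthonormal.

**The optimizers:** A *shaping* is a nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi(x)/x$ nonincreasing. For a compact singular value decomposition $G=USV^\top$, set $\Phi(G)=U\varphi(S)V^\top$. Muon$^p$ is the case $\varphi(x)=x^p$ with $p\in[0,1]$. Our constants do not depend on $\varphi$, so $\varphi$ may itself be tuned to $\tau$.

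The *plain method* uses a constant step size:

$$W^{(s+1)}=W^{(s)}-\eta\,\Phi(G(W^{(s)})).$$

For lower bounds we allow much more. A *run* is any sequence

$$W^{(s+1)}=(1-\eta_s\omega)W^{(s)}-\eta_s\Phi(M^{(s)}),\qquad 0\le s<T,$$

where $\eta_s,\omega\ge0$, $\eta_s\omega\le1$, and $M^{(s)}$ is a convex combination of $G(W^{(0)}),\dots,G(W^{(s)})$. This includes schedules, momentum and weight decay toward the initial weights. All choices may depend on the data, and even on $W_*$.

The *length* of the run is $\ell=\ell_T$, where $\ell_0=0$ and $\ell_{s+1}=(1-\eta_s\omega)\ell_s+\eta_s$. Without weight decay, $\ell=\sum_s\eta_s$.

**Two time scales:** Let $\theta(x)=x/\varphi(x)$. In isolation, a direction of curvature $h$ and gradient $x$ makes appreciable progress in time $\theta(x)/h$. In direction $i$, the signal contributes a gradient of size at most $h_i^{1+\gamma}$, and the noise contributes one of size about $\tau\sqrt{h_i}$. The corresponding times are

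$$\mu_i=\frac{\theta(h_i^{1+\gamma})}{h_i},\qquad \nu_i=\frac{\theta(\tau\sqrt{h_i})}{h_i}.$$

The sequence $\nu_i$ is nondecreasing. Define

$$u(t)=\min\{i:\max(\mu_i,\nu_i)>t\},\qquad v(t)=\min\{i:\nu_i>t\},$$

$$R_\varphi(t)=u(t)\,h_{u(t)}^{1+2\gamma}+v(t)\,\tau^2 .$$

The first term is the signal from the first unfinished direction onward. The second is the noise already fit.

We say that $t\ge0$ is *in range* if $t<\nu_{\lfloor c_0r\rfloor}$, for a small constant $c_0$. At the end of the range, $R_\varphi$ has reached order $r\tau^2$. For fixed $\varphi$ and $\tau$, the range grows without bound as $r\to\infty$. Let $R_\varphi^*$ be the infimum of $R_\varphi(t)$ over the range.

**Theorem 2.1 (Bias–variance formula).** *Assume (A1)–(A3). There is a constant $C_1$ such that, for each $W_*\in\mathcal W_\gamma$, the following hold for all shapings with probability at least $1-Ce^{-c\sqrt m}$.*

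1. *For each $t$ in range there are $\eta$ and $T$, independent of $W_*$ and the noise, for which the plain method satisfies $\mathcal R(W^{(T)})\le CL^{18}R_\varphi(t)$.*
2. *If $W_*$ is full, every run of length $\ell$ with $C_1\ell$ in range satisfies $\mathcal R(W^{(T)})\ge c\,R_\varphi(C_1\ell)$.*

Thus $R^*_\varphi$ is the best worst-case risk of the shaping within the range, up to logarithms. The proof rests on two facts, which are proved in the appendix. Write $G_I$ for the rows of $G$ indexed by $I$, and let $\chi(x)=x\varphi(x)$.

**First key fact (rows of a spectral update):** The update on a set of rows cannot be much larger than those rows alone would produce. It can be much smaller, and a resolvent controls how much.

**Lemma 2.2.** *For every matrix $G$, set of rows $I$, and $\lambda>0$:*

1. *If $\|G_I\|\le\lambda$, then $\|\Phi(G)_I\|\le\sqrt2\,\varphi(\lambda)$.*
2. $\langle\Phi(G)_I,G_I\rangle\ge\chi(\lambda)\operatorname{tr}\big(G_I(\lambda^2+G^\top G)^{-1}G_I^\top\big)$.

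**Second key fact (narrow bands stay bounded):** On rows of nearly equal curvature, the gradient grows very little in operator norm, whatever the other rows do.

**Lemma 2.3.** *Run the plain method for $T\ge1$ steps. Suppose $h_i\in[h-\Delta,h]$ for all $i\in I$, and let $\bar x=\max_{s\le T}\|G(W^{(s)})_I\|$. Then*

$$\bar x\le2\|G(0)_I\|\qquad\text{or}\qquad\theta(\bar x)\le4\sqrt T\eta h+6T\eta\Delta .$$

**Key ideas in the proof of Theorem 2.1.** For the upper bound, we train $\Lambda$ times longer than the diagonal picture suggests. Lemma 2.3 then requires about $\Lambda$ bands per factor of two in curvature. Recombining the bands slows the provable rate of descent by only about $\sqrt\Lambda$. A polylogarithmic $\Lambda$ therefore suffices.

For the lower bound, we select a block of $20b$ noise-dominated rows whose time scale is a constant multiple of the length of the run. The stronger rows before it span fewer than $b$ dimensions, so they cannot shield most of the block. Every update is then positively correlated with the noise in that block.

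## 3 Choosing the spectral power

The benchmark is $k\tau^2\asymp\tau^{2-2/(\alpha(1+2\gamma))}$. All results in this section assume (A1)–(A3), and statements about iterates hold on the event of Theorem 2.1.

**Lemma 3.1 (Minimax risk).** *For every estimator there is a $W_*\in\mathcal W_\gamma$ on which its risk is at least $ck\tau^2$ with probability at least $1/2$.*

**Why a power?** Let $g=h_k^{1+\gamma}$, the size of the gradient where signal meets noise. With $x_i=h_i^{1+\gamma}$ we have $\mu_i=x_i^{p_*}/\varphi(x_i)$. Define

$$\kappa(\varphi)=\max_{i\le k}\frac{\mu_i}{\mu_k}=\max_{i\le k}\frac{(x_i/g)^{p_*}}{\varphi(x_i)/\varphi(g)} .$$

**Theorem 3.2 (Optimal shapings).** *For every shaping,*

$$c\,\kappa(\varphi)^{c}\ \le\ \frac{R_\varphi^*}{k\tau^2}\ \le\ C\,\kappa(\varphi)^{2/\alpha}.$$

Up to logarithms, a shaping is therefore minimax optimal exactly when

$$\frac{\varphi(x)}{\varphi(g)}\ \ge\ \Big(\frac xg\Big)^{p_*}\qquad\text{for }g\le x\le1 .$$

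In this sense, no optimal shaping flattens the spectrum more than Muon$^{p_*}$.

**Theorem 3.3 (The threshold).** *Let $\varphi(x)=x^p$ with $p\in[0,1]$, and let $\bar\gamma=\min\{\gamma,\,p/(1-p)\}$. Then*

$$R_\varphi^*\asymp\tau^{\,2-\frac{2}{\alpha(1+2\bar\gamma)}} .$$

*Moreover:*

1. *If $p<p_*$, every run with $C_1\ell$ in range has risk at least $cR^*_\varphi$, on every target in $\mathcal W_\gamma$ whose first row has norm at least $1/4$.*
2. *If $p\ge p_*$, the plain method reaches risk $CL^{18}k\tau^2$ within $CL^{18}k^{\alpha-\frac{1-p}{1+p}}$ steps.*
3. *On full targets, gradient descent with step sizes at most $2/h_1$ needs $k^\alpha/\operatorname{polylog}(1/\tau)$ steps to come within a polylogarithmic factor of $k\tau^2$.*

In the language of inverse problems, Muon$^p$ has *qualification* $p/(1-p)$: it gains nothing from alignment beyond that order. Muon has qualification zero.

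**Theorem 3.4 (One step).** *If $W_*$ is isotropic, one step of Muon$^{p_*}$ with $\eta=1$ has risk at most $Ck\tau^2$.*

## 4 Pretraining and finetuning

**Pretraining.** From a random initialization, the required change includes undoing weights that are unrelated to $H$. This suggests $\gamma=0$, and hence $p_*=0$. All powers then attain the minimax rate. Muon has the smallest iteration bound, and it is the power to which Theorem 3.4 applies.

**Finetuning.** If the required change lies mostly along strong input directions, then $\gamma>0$ and Muon is suboptimal. Theorem 3.3(1) shows that this happens even for rank-one targets.

One natural class consists of the changes $X^\top B/\sqrt n$ with $\|B\|\le1$, which are bounded combinations of the training inputs. This class is exactly $\mathcal W_{1/2}$. Its threshold is $p_*=1/3$, the default exponent in [2]. For $\alpha=2$ and $\gamma=1/2$, our results read as follows, ignoring logarithms and keeping runs in range.

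| Optimizer | Best risk | Steps to reach the minimax risk |
|---|---|---|
| Muon | $\tau$ | does not reach it |
| Muon$^{1/3}$ | $\tau^{3/2}$ | at most $\tau^{-3/4}$; one on isotropic targets |
| Gradient descent, stable steps | $\tau^{3/2}$ | $\tau^{-1}$, also on isotropic targets |

**Inexact orthogonalization.** Dong and Sawin report that more accurate polar factors finetuned worse than the standard Newton–Schulz routine, and suggest implicit regularization as the cause. Following [3], model a truncated iteration by $\varphi(x)=x/\sqrt{x^2+\zeta^2}$. Then

$$\kappa(\varphi)\asymp\max\Big\{1,\frac{h_k}{\max(\zeta,g)}\Big\}.$$

For $\gamma>0$, a coarse approximation with $\zeta\ge h_k$ is minimax optimal, whereas the exact polar factor is not. The required $\zeta$ depends on the noise level. The exponent $p_*$ does not.

## 5 Related work

**Spectral powers.** Fractional powers are studied in [2, 4, 5, 6]. The closest theory for choosing $p$ is DynMuon [7], which analyzes a signal–noise tradeoff after replacing $(GG^\top)^{(p-1)/2}$ by a multiple of $H^{(p-1)/2}$. That substitution gives a linear method, which fits directions in order of curvature for every $p$. Our threshold comes from the nonlinearity that the substitution removes.

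**Dynamics and generalization of Muon.** Vasudeva et al. [8] obtain mode-by-mode dynamics under joint diagonalizability. Ma et al. [9] reduce Muon to scalar sequences in structured problems. Paquette et al. [3] derive deterministic equivalents for row-wise risks of stochastic spectral methods, and a power-law phase diagram, in a model without label noise. Kim et al. [10] prove sharp one-step recovery rates in associative memory.

Two works identify drawbacks of Muon: the loss of a simplicity bias [11], and overfitting through the late-stage solution in classification [12]. To our knowledge, matching statistical rates for the family of spectral shapings, and the threshold $p_*$, are new.

**Early stopping.** Source conditions, qualification and the optimality of early-stopped gradient descent are classical [13, 14, 15]. Amari et al. [16] study how a fixed preconditioner interacts with noise and target alignment. These analyses use linear filters of $H$, which Muon$^p$ does not provide. Our proof of Theorem 3.4 uses the quadratic majorization of Schatten powers familiar from reweighted least squares [17].

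## 6 Conclusion

In power-law least squares, the alignment of the target determines how far the gradient spectrum can be flattened without statistical loss. The limit is the fractional power $\gamma/(1+\gamma)$.

The results concern one linear layer, full-batch gradients and exact spectral maps. The lower bound does not cover runs beyond the stated range. The iteration counts for $p<1$ are upper bounds, and we do not compare them with accelerated methods. Identifying pretraining with $\gamma=0$ and finetuning with $\gamma>0$ is a modeling assumption that we have not tested. Minibatch noise and curvature on the output side are natural next questions.

## References

1. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
2. Y. Dong, W. Sawin. Muon$^p$: Muon with fractional spectral powers. arXiv:2606.13867.
3. E. Paquette et al. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552.
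4. X. Qi et al. Delving into Muon and beyond: Deep analysis and extensions. arXiv:2602.04669.
5. T. Massena, C. Friedrich, M. Serrurier. From SGD to Muon: Adaptive optimization via Schatten-p norms. arXiv:2605.19781.
6. Z. Shumaylov et al. Muon is not that special: Random or inverted spectra work just as well. arXiv:2605.11181.
7. F. Wu, R. Shah, S. Silwal, Q. Zhang. DynMuon: A dynamic spectral shaping view of Muon. arXiv:2605.17109.
8. B. Vasudeva et al. How Muon's spectral design benefits generalization: A study on imbalanced data. arXiv:2510.22980.
9. J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
10. J. Kim et al. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554.
11. S. Dragutinović, Y. Zhang, R. Ranganath. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742.
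12. G. Braun, I. Hashimoto, M. Imaizumi. Overfitting of spectral gradient descent: How matrix geometry shapes generalization and implicit bias. arXiv:2609.32270.
13. H. Engl, M. Hanke, A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.
14. Y. Yao, L. Rosasco, A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation*, 2007.
15. G. Raskutti, M. Wainwright, B. Yu. Early stopping and non-parametric regression. *JMLR*, 2014.
16. S. Amari et al. When does preconditioning help or hurt generalization? *ICLR*, 2021.
17. K. Mohan, M. Fazel. Iterative reweighted algorithms for matrix rank minimization. *JMLR*, 2012.
18. R. Bhatia. *Matrix Analysis*. Springer, 1997.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## A Appendix: Proofs

### A.1 Preliminaries and the two key facts

We use two standard matrix facts [18]. For $a\in[0,1]$, the map $B\mapsto B^a$ preserves the order of positive definite matrices, and $B\mapsto B^{-a}$ reverses it. Also, $B\mapsto\operatorname{tr}f(B)$ is concave when $f$ is concave.

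For $a\ge1$, every shaping satisfies

$$\varphi(x)\le\varphi(ax)\le a\varphi(x),\qquad\theta(x)\le\theta(ax)\le a\theta(x),\qquad a\chi(x)\le\chi(ax)\le a^2\chi(x).$$

These functions are therefore continuous, and

$$(h_i/h_j)^{1/2}\le\nu_j/\nu_i\le h_i/h_j\qquad(i\le j).\tag{1}$$

By (A1), $h_{2j}\asymp h_j$, and $\sum_{i\ge j}h_i^a\le Cjh_j^a$ for $a\in\{1,1+2\gamma\}$. In particular, $h_k^{1+2\gamma}\asymp\tau^2$ and $\mu_k\asymp\nu_k$.

Put $\rho_i=\max\{h_i^{1+\gamma},\tau\sqrt{h_i}\}$. The first entry attains the maximum for $i<k$, and the second for $i\ge k$. Note that $\max(\mu_i,\nu_i)=\theta(\rho_i)/h_i$.

**The good event.** We work on the event that

$$\|Z_{\le r}\|\le3\sqrt m,\qquad\|E_{>r}\|\le C\tau\sqrt{h_r},$$

$$\|Z_i\|^2\ge m/2\quad\text{and}\quad|\langle Z_i,W_{*,i}\rangle|\le m^{1/4}\|W_{*,i}\|\qquad(i\le r).$$

The first line follows from Gaussian concentration and the bound $\mathbb E\|BZ\|\le\|B\|\sqrt m+\|B\|_F$ [19]. Here we use that $r=m$ whenever $d>r$. The second line follows from scalar tail bounds and a union bound. The event has probability at least $1-Ce^{-c\sqrt m}$. On it, for a constant $K\ge1$,

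$$\|G(0)_{\ge i}\|\le K\rho_i,\qquad\|E_i\|^2\le9\tau^2h_i\qquad(i\le r).\tag{2}$$

*Proof of Lemma 2.2.* Since $\varphi(x)^2\le\varphi(\lambda)^2(1+x^2/\lambda^2)$, we have

$$\Phi(G)\Phi(G)^\top\preceq\varphi(\lambda)^2(1+GG^\top/\lambda^2).$$

Restricting to $I$ gives part 1. Next,

$$\frac{\varphi(x)}x\ge\frac{\varphi(\lambda)}\lambda\min\Big\{1,\frac\lambda x\Big\}\ge\frac{\chi(\lambda)}{\lambda^2+x^2}.$$

Hence $\Phi(G)G^\top\succeq\chi(\lambda)\,G(\lambda^2+G^\top G)^{-1}G^\top$. Taking the trace over $I$ gives part 2. ∎

*Proof of Lemma 2.3.* Suppose $\bar x>0$ and the second alternative fails. Let $b=\bar x/(4\sqrt T)$. Then $\theta(b)\ge\theta(\bar x)/(4\sqrt T)\ge\eta h$.

For $x\ge b$ we have $\eta h\varphi(x)\le x$. For $x<b$ we have $\eta h\varphi(x)\le b$. In both cases $(x-\eta h\varphi(x))^2\le x^2+b^2$. Thus every $G$ satisfies

$$\|(G-\eta h\Phi(G))_I\|^2\le\|G_I\|^2+b^2 .$$

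One step of the method maps the gradient $G$ to $G-\eta H\Phi(G)$. Write $y_s=\|G(W^{(s)})_I\|$. By Lemma 2.2(1),

$$y_{s+1}\le\sqrt{y_s^2+b^2}+\sqrt2\,\eta\Delta\varphi(\bar x).$$

By induction, $y_s\le\sqrt{y_0^2+sb^2}+\sqrt2\,s\eta\Delta\varphi(\bar x)$. Since $\theta(\bar x)\ge6T\eta\Delta$, this gives $\bar x\le y_0+\bar x/4+\bar x/4$. ∎

### A.2 Proof of Theorem 2.1, upper bound

Write $u=u(t)$, $v=v(t)$ and $R=R_\varphi(t)$. If $R\ge1$, take $T=0$, since $\mathcal R(0)\le C$. Otherwise $1<u\le v<\tau^{-2}$.

Put $\rho=\rho_u$ and $\varepsilon=u\rho^2/h_u$, so that $\tau^2\le\varepsilon\le R$. By definition,

$$\theta(\rho_i)\le th_i\quad(i<u),\qquad\theta(\rho_j)>th_j\quad(j=u,v).\tag{3}$$

In particular, $tu\chi(\rho)=tu\rho^2/\theta(\rho)\le\varepsilon$.

Define $\beta$ by $\chi(\beta)=u\chi(\rho)$, and set

$$\Lambda=L^6,\qquad\eta=\theta(\beta)/\Lambda^2,\qquad T=\lceil\Lambda t/\eta\rceil .\tag{4}$$

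Since $\rho\le\beta\le u\rho$, we have $\theta(\beta)\le u\theta(\rho_{u-1})\le uth_{u-1}\le Ct$. For small $\tau_0$, it follows that $T\eta\le2\Lambda t$ and $\sqrt T\eta\le t/8$.

Lemma 2.3 now takes the following form. If the curvatures in $I$ are at most $h'$ and lie in an interval of length $h'/(24\Lambda)$, then

$$\bar x\le2\|G(0)_I\|\qquad\text{or}\qquad\theta(\bar x)\le th'.\tag{5}$$

**Step 1: the tails.** Let $j\in\{u,v\}$. Split the rows $i\ge j$ into at most $25\Lambda$ bands of width $h_j/(24\Lambda)$. By (2), (3) and (5), the gradient on each band has norm at most $2K\rho_j$ at all times. Hence

$$\|G(W^{(s)})_{\ge j}\|\le10K\sqrt\Lambda\,\rho_j\qquad(s\le T).\tag{6}$$

For $j=v$, Lemma 2.2(1) and (3) give

$$\|W^{(T)}_{\ge v}\|\le C\Lambda^{3/2}t\varphi(\rho_v)\le C\Lambda^{3/2}\rho_v/h_v .$$

The rows $i\ge v$ therefore contribute at most $C\Lambda^3v\rho_v^2/h_v+Cvh_v^{1+2\gamma}\le C\Lambda^3R$ to the risk.

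For every $i<v$, row $i$ contributes

$$\|G_i+E_i\|^2/h_i\le2\|G_i\|^2/h_i+18\tau^2,$$

where $G$ is the final gradient. It remains to bound $\sum_{i<v}\|G_i\|^2/h_i$.

**Step 2: the rows $u\le i<v$.** Apply (5) to the single row $i$, with $h'=h_i$. Because $\theta(\rho h_i/h_u)\ge\theta(\rho)h_i/h_u>th_i$, we obtain

$$\|G_i\|\le\max\{2K\rho_i,\ \rho h_i/h_u\}.$$

Summing gives $\sum_{u\le i<v}\|G_i\|^2/h_i\le CR$.

**Step 3: descent on the leading rows.** Let $P=\{1,\dots,u-1\}$. For the gradient $G$ at step $s$, define

$$F_s=\sum_{i\in P}\|G_i\|^2/h_i,\qquad D_s=\langle\Phi(G)_P,G_P\rangle\ge0 .$$

By (2), $F_0\le C$. Expanding one step gives

$$F_{s+1}=F_s-2\eta D_s+\eta^2\sum_{i\in P}h_i\|\Phi(G)_i\|^2 .$$

Since $\eta\le\theta(\beta)$ and $h_i\le1$, considering $x\ge\beta$ and $x<\beta$ separately shows that

$$\eta h_i\varphi(x)^2\le\chi(x)+h_i\chi(\beta).$$

Apply this to the singular values of $G$, and take the $i$th diagonal entry of the resulting matrix inequality. We get $\eta h_i\|\Phi(G)_i\|^2\le\langle\Phi(G)_i,G_i\rangle+h_i\chi(\beta)$. As $\operatorname{tr}H\le C$ and $\chi(\beta)\le\varepsilon/t$,

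$$F_{s+1}\le F_s-\eta D_s+C\eta\varepsilon/t.\tag{7}$$

In particular, $F_s\le C\Lambda$ throughout.

**Step 4: the descent controls the error.** Split $P$ into $J\le C\Lambda L$ consecutive bands $I$. Each has a top eigenvalue $h_I$ and width at most $h_I/(24\Lambda)$. By (2), (3) and (5), every nonzero singular value $x$ of $G_I$ satisfies $\theta(x)\le2Kth_I$ at all times. Since $x^2=\theta(x)\chi(x)$,

$$F_s\le Ct\sum_I\ \sum_{x\in\operatorname{sv}(G_I)}\chi(x),\tag{8}$$

where $\operatorname{sv}$ lists the nonzero singular values.

Let $\lambda=10K\sqrt\Lambda\rho$. For $x\ge\lambda$, let $N(x)$ count the singular values at least $x$, over all bands together. Put $\Gamma_I=G_I^\top G_I$, $\Gamma=\sum_I\Gamma_I$, and $f(y)=y/(2x^2+y)$.

By (6), $G^\top G\preceq\Gamma+Jx^2$. Apply Lemma 2.2(2) at the level $\sqrt Jx$, and then use the concavity of $\operatorname{tr}f$:

$$D_s\ \ge\ \chi(\sqrt Jx)\operatorname{tr}f(\Gamma/J)\ \ge\ \frac{\sqrt J\chi(x)}J\sum_I\operatorname{tr}f(\Gamma_I)\ \ge\ \frac{\chi(x)N(x)}{3\sqrt J}.$$

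There are fewer than $u$ singular values in (8), and each is at most $\sqrt{F_s}\le C\sqrt\Lambda$. Since $\lambda\ge c\tau^{1+\alpha}$, those above $\lambda$ occupy at most $CL$ dyadic intervals. Therefore

$$F_s\le Ct\big(u\chi(\lambda)+\sqrt JL\,D_s\big)\le C\Lambda\varepsilon+\Theta tD_s,\qquad\Theta=C\sqrt\Lambda\,L^{3/2}.$$

Substituting into (7),

$$F_{s+1}\le\Big(1-\frac\eta{\Theta t}\Big)F_s+\frac\eta{\Theta t}\,C(\Lambda+\Theta)\varepsilon .$$

Here $\eta\le\Theta t$ and $\Lambda/\Theta\ge cL^{3/2}$. Hence

$$F_T\le e^{-\Lambda/\Theta}F_0+C\Lambda\varepsilon\le C\Lambda R .$$

Together with Steps 1 and 2, this gives $\mathcal R(W^{(T)})\le C\Lambda^3R=CL^{18}R$. ∎

### A.3 Proof of Theorem 2.1, lower bound

We have $1-\omega\ell_{s+1}=(1-\eta_s\omega)(1-\omega\ell_s)\ge0$, so $\ell_s$ is nondecreasing. Each $W^{(s)}$ is a nonnegative combination of the earlier matrices $-\Phi(M^{(s')})$, with total weight $\ell_s\le\ell$.

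Let $t=C_1\ell$ with $C_1\ge4$, and write $u=u(t)$ and $v=v(t)$.

**Step 1: slow rows barely move.** Suppose $x\ge\|G(0)_{\ge j}\|$ and $\theta(x)\ge th_j$. We claim that for all $s\le T$,

$$\|W^{(s)}_{\ge j}\|\le\frac{3x}{C_1h_j},\qquad\|(G(W^{(s)})-G(0))_{\ge j}\|\le\frac{3x}{C_1}.\tag{9}$$

The first bound implies the second. If both hold before step $s$, then all earlier $M^{(s')}_{\ge j}$ have norm at most $2x$. Lemma 2.2(1) gives $\|W^{(s)}_{\ge j}\|\le\sqrt2\,\ell\varphi(2x)\le3\ell x/\theta(x)$, which completes the induction.

**Step 2: bias.** Suppose $u<k$. Apply (9) with $j=u$ and $x=Kh_u^{1+\gamma}$. Each row $u\le i<2u$ of $W^{(T)}$ has norm at most $3Kh_u^\gamma/C_1$. Fullness gives $\|W_{*,i}\|\ge ch_u^\gamma$ on these rows. For large $C_1$, therefore,

$$\mathcal R(W^{(T)})\ge c\,uh_u^{1+2\gamma}.$$

**Step 3: variance.** Suppose $v\ge k$. This step does not use fullness. For a large integer constant $C_2$, put

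$$b=C_2v,\qquad I=\{b,\dots,21b-1\},\qquad y=\tau\sqrt{h_b}.$$

Taking $c_0\le1/(21C_2)$ ensures that $21b\le r$.

Apply (9) with $j=b$ and $x=Ky$. Also note that $\|(HW_*)_{\ge b}\|\le h_b^{1+\gamma}\le K_0C_2^{-\alpha/2}y$. Since $G(0)=-HW_*-E$, every $M=M^{(s)}$ satisfies

$$\|M_{\ge b}\|\le2Ky,\qquad\|(M+E)_{\ge b}\|\le\delta y,\qquad\delta=\frac{3K}{C_1}+K_0C_2^{-\alpha/2}.$$

Let $Q$ project $\mathbb R^m$ onto the orthogonal complement of the first $b-1$ rows of $M$. With $\lambda=2Ky$,

$$(\lambda^2+M^\top M)^{-1}\succeq(2\lambda^2+M_{<b}^\top M_{<b})^{-1}\succeq Q/(2\lambda^2).$$

On the good event, for any such $Q$,

$$\|Z_IQ\|_F^2\ge10bm-9bm=bm .$$

Hence $\|E_IQ\|_F\ge c_1y\sqrt b$, where $c_1$ does not depend on $C_1$ or $C_2$. If $\delta$ is small, then $\|M_IQ\|_F\ge c_1y\sqrt b/2$. Lemma 2.2(2) now gives

$$\langle\Phi(M)_I,M_I\rangle\ge c_2\,b\chi(y),$$

with $c_2$ also independent of $C_1$ and $C_2$. By Lemma 2.2(1),

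$$|\langle\Phi(M)_I,(M+E)_I\rangle|\le60K\delta\,b\chi(y).$$

Fix $C_1$ and $C_2$ large enough that $\delta$ is small and this last bound is at most $c_2b\chi(y)/2$. Then $\langle-\Phi(M)_I,E_I\rangle\ge c_2b\chi(y)/2$ at every step.

We have $\chi(y)=\tau^2/\nu_b$, and (1) gives $\nu_b\le C\nu_{v-1}\le Ct$. Summing over the run,

$$\langle W^{(T)}_I,E_I\rangle\ge\frac{c_2}2\,b\tau^2\frac{\ell}{\nu_b}\ge cb\tau^2 .$$

On the good event, $|\langle W_{*,I},E_I\rangle|\le20b\tau^2m^{-1/4}$. This is negligible for small $\tau_0$, by (A3). Cauchy–Schwarz and (2) give

$$cb\tau^2\le\langle(W^{(T)}-W_*)_I,E_I\rangle\le\sqrt{\mathcal R(W^{(T)})}\,\sqrt{180\,b\tau^2}.$$

Thus $\mathcal R(W^{(T)})\ge cv\tau^2$.

**Step 4: combining the bounds.** Recall that $u\le v$.

- If $v<k$, then $v\tau^2\le k\tau^2\le Cuh_u^{1+2\gamma}$, and Step 2 suffices.
- If $u\ge k$, then $uh_u^{1+2\gamma}\le v\tau^2$, and Step 3 suffices.
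- Otherwise both steps apply. ∎

### A.4 Proofs of Lemma 3.1 and Theorems 3.2 and 3.3

*Proof of Lemma 3.1.* Give the first $k-1$ rows of $H^{1/2}W_*$ independent $N(0,\tau^2/(9m))$ entries, and set the other rows to zero. Since $h_i^{1+2\gamma}>\tau^2$ for $i<k$, this prior lies in $\mathcal W_\gamma$ with probability at least $1-e^{-m/2}$.

The matrix $H^{1/2}W_*+\tau Z/\sqrt m$ is a sufficient statistic. Given the data, the $(k-1)m$ random entries are therefore independent Gaussians of variance $\tau^2/(10m)$.

Among balls of a given radius, the one centered at the mean has the largest Gaussian mass. So any estimator has risk at least $(k-1)\tau^2/20$ with probability $1-e^{-ckm}$ under the prior. Restricting the prior to $\mathcal W_\gamma$ proves the lemma. ∎

*Proof of Theorem 3.2.* Take $t=\max_{i\le k}\mu_i=\kappa\mu_k$. We first check that it is in range. We have $t\le1/\varphi(g)$ and $g\ge c\tau^2$. There is an index $j\le C\tau^{-2/\alpha}$ with $h_j<\tau^2$ and $\tau\sqrt{h_j}\le g$. For this index, $\nu_j>1/\varphi(g)\ge t$. So $t$ is in range when $C_0$ is large.

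For this $t$ we have $u\ge k$. By (1) and $\mu_k\asymp\nu_k$, we also have $v\le Ck\kappa^{2/\alpha}$. Hence $R_\varphi(t)\le2v\tau^2\le C\kappa^{2/\alpha}k\tau^2$.

Conversely, suppose $R_\varphi(t)=Bk\tau^2$ for some $t$ in range. Then $B\ge c$, because either $u<k$ or $v\ge k$. The two terms of $R_\varphi(t)$ give

$$v\le Bk,\qquad u\ge ckB^{-1/(\alpha(1+2\gamma)-1)}.\tag{10}$$

For $i<u$, (1) gives $\mu_i\le t<\nu_v\le CB^\alpha\mu_k$. For $u\le i\le k$, the at most linear growth of $\theta$ gives $\mu_i\le\mu_k(h_i/h_k)^\gamma\le C(k/u)^{\alpha\gamma}\mu_k$. Therefore $\kappa\le CB^C$. ∎

*Proof of Theorem 3.3.* Here

$$\mu_i=h_i^{\gamma(1-p)-p},\qquad\nu_i=\tau^{1-p}h_i^{-(1+p)/2}.$$

Suppose $p<p_*$. Then $\mu_i\le\mu_1=1$ for all $i$. For $t<1$ we have $u=1$, so $R_\varphi(t)\ge1$.

The index $v(1)$ is the first with $h_i^{1+2\bar\gamma}<\tau^2$. Thus $v(1)\ge k$ and $v(1)\asymp\tau^{-2/(\alpha(1+2\bar\gamma))}$. For $t\ge1$ in range we have $u=v\ge v(1)$, so $R_\varphi(t)\asymp v\tau^2$. The value $t=1$ is in range by the previous proof. Hence $R^*_\varphi\asymp v(1)\tau^2$, as claimed.

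For part 1, apply Step 2 of Section A.3 if $C_1\ell<1$. It then uses only the first row of the target. Otherwise apply Step 3.

Suppose $p\ge p_*$. Then $\mu_i$ is nondecreasing, so $\kappa=1$ and $R^*_\varphi\asymp k\tau^2$. At $t=\mu_k$ we have $u\asymp k$. In (4), $\beta=u^{1/(1+p)}\rho$, so (3) gives $\theta(\beta)>u^{(1-p)/(1+p)}th_u$. Therefore

$$T\le\frac{2\Lambda^3t}{\theta(\beta)}\le CL^{18}k^{\alpha-\frac{1-p}{1+p}},$$

which proves part 2.

For gradient descent, $\mu_i=\nu_i=1/h_i$ and $\ell\le2T$. If $C_1\ell$ is out of range, then $\ell\ge ck^\alpha$. Otherwise, Theorem 2.1(2) and (10) show that a risk of $k\tau^2\operatorname{polylog}(1/\tau)$ forces $u(C_1\ell)\ge k/\operatorname{polylog}(1/\tau)$. Since $C_1\ell\ge1/h_{u-1}$, part 3 follows. ∎

### A.5 Proof of Theorem 3.4

Let $p=p_*$ and $A=HW_*+E$, so that $W^{(1)}=\Phi(A)$. Let $j$ be the last index with $h_j^{1/2+\gamma}\ge6\tau$. Then $j<k$ and $j\asymp k$. Put $P=\{1,\dots,j\}$.

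By (2), $\|A_{>j}\|\le\lambda$ for some $\lambda\asymp g$. Lemma 2.2(1) gives $\|W^{(1)}_{>j}\|\le Cg^p=Ch_k^\gamma$. The rows outside $P$ thus contribute at most $Ck\tau^2$. From now on, $H$ denotes its leading $j\times j$ block.

**Removing the other rows.** Let $V_1=\Phi(A)_P$ and $V_2=\Phi(A_P)$. We have

$$A_P^\top A_P\preceq A^\top A\preceq A_P^\top A_P+\lambda^2 .$$

Negative powers reverse these inequalities. For singular matrices, add a multiple of the identity and let it tend to zero. This gives $V_1V_1^\top\preceq V_2V_2^\top$, and

$$\langle V_1,A_P\rangle\ge\sum_{x\in\operatorname{sv}(A_P)}x^2(x^2+\lambda^2)^{(p-1)/2}\ge\langle V_2,A_P\rangle-j\lambda^{1+p}.$$

The last step uses $x^2(x^2+\lambda^2)^{(p-1)/2}\ge x^{3+p}/(x^2+\lambda^2)\ge x^{1+p}-\lambda^{1+p}$. Since $\lambda^{1+p}\asymp\tau^2$, expanding the squares yields

$$\|H^{1/2}V_1-H^{-1/2}A_P\|_F^2\le\|H^{1/2}V_2-H^{-1/2}A_P\|_F^2+Ck\tau^2 .\tag{11}$$

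**Removing the noise.** For $z\in[0,1]$, let $A(z)=HW_{*,P}+zE_P$. Isotropy gives

$$\Phi(A(0))=H^{(1+\gamma)p-\gamma}W_{*,P}=W_{*,P}.$$

By the choice of $j$, $\|H^{-1-\gamma}E_P\|\le1/2$. Hence $A(z)A(z)^\top\succeq H^{2+2\gamma}/4$. Because $(1-p)/2=1/(2+2\gamma)$, it follows that

$$B(z):=\big(A(z)A(z)^\top\big)^{(1-p)/2}\succeq H/2 .$$

On matrices of full row rank, $\Phi$ is the gradient of the smooth convex function

$$\psi(A')=\frac{1}{1+p}\operatorname{tr}(A'A'^\top)^{(1+p)/2}.$$

This function is concave as a function of $A'A'^\top$. So for every direction $D$,

$$\psi(A(z)+D)\le\psi(A(z))+\langle\Phi(A(z)),D\rangle+\tfrac12\operatorname{tr}\big(D^\top B(z)^{-1}D\big).$$

The Hessian $\mathcal H_z$ of $\psi$ at $A(z)$ therefore satisfies $0\le\langle D,\mathcal H_zD\rangle\le2\|H^{-1/2}D\|_F^2$. Since it is self-adjoint, this implies $\|H^{1/2}\mathcal H_zD\|_F\le2\|H^{-1/2}D\|_F$. Integrating over $z$ with $D=E_P$ gives

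$$\|H^{1/2}(V_2-W_{*,P})\|_F\le2\|H^{-1/2}E_P\|_F .$$

Finally, $H^{-1/2}A_P=H^{1/2}W_{*,P}+H^{-1/2}E_P$, and $\|H^{-1/2}E_P\|_F^2\le9j\tau^2$ by (2). Combining these with (11) gives $\|H^{1/2}(V_1-W_{*,P})\|_F^2\le Ck\tau^2$. ∎
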